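# Carathéodory's theorem, proper quasimonotonicity and existence results on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove that a Hadamard manifold of dimension at least three has a finite Carathéodory number for geodesic convex hulls if and only if its curvature is constant. We also estimate how many points of a set of diameter at most one are needed to generate a given point of its hull up to a small error $\varepsilon$. Over all Hadamard manifolds with curvature at least $-1$, the worst case lies between $\exp(\varepsilon^{-\alpha})$ and $\exp(C\varepsilon^{-2}\log^2(1/\varepsilon))$, where $\alpha,C>0$ are absolute constants. The lower bound already holds for positive definite matrices. In dimension at least three, proper quasimonotonicity can be tested on boundedly many points, and holds for all monotone vector fields, only in constant curvature. Nevertheless, coercive variational inequalities with quasimonotone, upper sign continuous fields are solvable on every finite dimensional Hadamard manifold.

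*Mathematics Subject Classification.* 52A35, 53C20, 49J40, 47J20.

*Key words and phrases.* Carathéodory number, Geodesic convex hull, KKM mappings, Proper quasimonotonicity, Equilibrium problems, Hadamard manifolds.

## 1. INTRODUCTION

Much of the existence theory for equilibrium problems on Hadamard manifolds is built on convex hulls of finite sets. Colao et al. [6] used them to formulate the KKM lemma. Al-Homidan et al. [1] used them to define properly quasimonotone bifunctions, and obtained existence theorems requiring very little continuity, with variational and hemivariational inequalities as intended applications. In $\mathbb R^n$, such hypotheses are manageable for two reasons. By Carathéodory's theorem, they need only be checked on $n+1$ points, and they hold automatically for monotone operators.

Convex hulls on a curved space are less well understood. Kristály et al. [12] showed that some convexity properties used in this literature force the manifold to be flat. Bento et al. [3] treated Carathéodory's theorem in dimension two and described its absence in higher dimensions as an obstacle. Bessenyei et al. [4] raised the question whether the Carathéodory number of an $n$-dimensional Hadamard manifold is $n+1$. Boukhateb et al. [5] obtained this bound for the barycentric hull, a different notion of hull. Lytchak and Petrunin [14] proved that, for generic metrics in dimension at least three, the hull of three points need not be closed, and Goodwin [8] found three points with a noncompact closed hull in a Hadamard space. These results leave open how many points of a set are needed to generate a given point of its geodesic convex hull.

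In this paper, we show that in dimension $n\ge3$ the Carathéodory number is $n+1$ if the curvature is constant, and is infinite otherwise. The failure persists for approximations. In Euclidean space, Maurey's lemma [16] shows that $\lceil\varepsilon^{-2}\rceil$ points of a set of diameter one suffice up to an error $\varepsilon$, in every dimension. We prove that a dimension-free bound still exists when the curvature is at least $-1$, but that on positive definite matrices it must be exponential in a power of $1/\varepsilon$. We do not determine the optimal exponents.

The idea is to regard repeated midpoints as a martingale, a viewpoint familiar from [7]. Nonconstant curvature produces points that can be reached only by martingales whose quadratic variation is almost deterministic. As in Lévy's characterization of Brownian motion, the terminal distribution is then almost Gaussian, so it cannot be carried by few points. The proof turns this idea into an explicit separating function.

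Section 2 fixes the notation. Section 3 contains the bounds for convex hulls. Section 4 characterizes constant curvature in terms of KKM mappings and proper quasimonotonicity, and then proves existence results that hold without this curvature restriction.

## 2. PRELIMINARIES

**2.1. Elements from manifolds.** Throughout, $M$ is a smooth Hadamard manifold of finite dimension $n$. Convexity means geodesic convexity, and $\operatorname{co}(S)$ is the smallest convex set containing $S$. The curvature tensor is normalized so that $\langle R(X,Y)Y,X\rangle$ is the sectional curvature for orthonormal $X,Y$.

We use the following standard facts [17]. Balls are convex, and the distance to a convex set is a convex function. The Hessian of $\frac12d^2(o,\cdot)$ is at least the identity, and

$$d^2(q,o)\ge d^2(p,o)+d^2(p,q)-2\langle\exp_p^{-1}o,\exp_p^{-1}q\rangle.\tag{2.1}$$

If the curvature is at least $-1$, this Hessian is at most $d\coth d\le1+d^2/3$, where $d=d(o,\cdot)$. In normal coordinates $x=\exp_o^{-1}$, the metric is $|v|^2-\frac13\langle R(v,x)x,v\rangle+O(|x|^3|v|^2)$, and geodesics near $o$ satisfy

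$$\ddot x=-\tfrac23R(x,\dot x)\dot x+O(|x|^2|\dot x|^2).\tag{2.2}$$

The *barycenter* of $y_1,\dots,y_j$ with weights $\lambda_i\ge0$, $\sum\lambda_i=1$, is the unique minimizer $b$ of $\sum\lambda_id^2(\cdot,y_i)$. It is characterized by $\sum\lambda_i\exp_b^{-1}y_i=0$. Strong convexity gives

$$d(z,b)\le\Big\|\sum\lambda_i\exp_z^{-1}y_i\Big\|,\quad\text{for all }z\in M.\tag{2.3}$$

**Proposition 2.1.** [18] *The barycenter $b$ is continuous in the weights and lies in the closure of $\operatorname{co}(\{y_1,\dots,y_j\})$. If $b'$ is the barycenter of $y_1',\dots,y_j'$ with the same weights, then $d(b,b')\le\sum\lambda_id(y_i,y_i')$.*

We write $\mathcal P_k$ for the Hadamard manifold of real positive definite $k\times k$ matrices with the metric $\langle U,V\rangle_Q=\operatorname{tr}(Q^{-1}UQ^{-1}V)$. Its curvature lies in $[-1,0]$. Euclidean and Frobenius norms are denoted by $|\cdot|$.

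**2.2. Formulation of the problems.**

**Definition 2.1.** The *Carathéodory number* $c(M)$ is the least $N$ such that, whenever $S\subset M$ and $z\in\operatorname{co}(S)$, there is $F\subset S$ with $\#F\le N$ and $z\in\operatorname{co}(F)$. The number $N_M(\varepsilon)$ is defined in the same way, except that we consider only sets with $\operatorname{diam}S\le1$ and require only $d(z,\operatorname{co}(F))\le\varepsilon$.

Both numbers may be infinite, and $N_M(\varepsilon)\le c(M)$.

Let $K\subset M$ be nonempty, closed and convex, and let $f:K\times K\to\mathbb R$. The equilibrium problem (EP) asks for $\bar x\in K$ with $f(\bar x,y)\ge0$ for all $y\in K$. The dual problem (DEP) asks for $\bar x\in K$ with $f(y,\bar x)\le0$ for all $y\in K$.

**Definition 2.2.** A mapping $G:K\rightrightarrows K$ is *$N$-KKM* if $\operatorname{co}(F)\subset\bigcup_{y\in F}G(y)$ for every $F\subset K$ with $\#F\le N$. The bifunction $f$ is *$N$-properly quasimonotone* if $G(y)=\{x\in K:f(y,x)\le0\}$ is $N$-KKM.

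Requiring these properties for all $N$ gives the KKM mappings of [6] and the properly quasimonotone bifunctions of [1].

The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$, and *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$, for all $x,y\in K$. It is *geodesic upper sign continuous* [1] if, for every geodesic $\gamma:[0,1]\to K$ from $x$ to $y$,

$$f(\gamma(t),x)\le0\ \text{ for all }t\in(0,1)\quad\Longrightarrow\quad f(x,y)\ge0.$$

For a vector field $V$ on $K$, put $f_V(x,y)=\langle V(x),\exp_x^{-1}y\rangle$. The EP for $f_V$ is the variational inequality of [15], and we attribute the properties of $f_V$ to $V$. We call $V$ *hemicontinuous* if $\langle V(\gamma(t)),\dot\gamma(t)\rangle$ is continuous along every geodesic in $K$.

## 3. CARATHÉODORY NUMBERS OF HADAMARD MANIFOLDS

We first describe the configuration of curvature that is responsible for the lower bounds. Let $\mathrm{Sym}_k$ be the space of symmetric $k\times k$ matrices and $E_k=\mathbb R^k\times\mathrm{Sym}_k$. For $\xi=(y,s)$ and $v=(a,b)$ in $E_k$, set

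$$A(s)=2s+(\operatorname{tr}s)I,\qquad\beta(\xi,v)=4\langle A(s)a,a\rangle-4\langle A(b)y,a\rangle.$$

**Definition 3.1.** Let $k\ge1$ and $\Lambda\ge1$. Compose $\exp_o^{-1}$ with a linear isomorphism $T_oM\to E_k\times\mathbb R\times\mathbb R^l$, where $l\ge0$. Write the resulting coordinates as $x=(\xi,h,w)$ and put $u=(h,w)$. They form a *$(k,\Lambda)$-chart* if every geodesic $\gamma$ in the ball $B(o,1/\Lambda)$ satisfies

$$\Lambda^{-1}\|\dot\gamma\|\le|\dot x|\le\Lambda\|\dot\gamma\|,\qquad|\ddot x|\le\Lambda|x||\dot x|^2,\tag{3.1}$$

$$|\ddot h-\beta(\xi,\dot\xi)|\le\Lambda(|x|^2+|u|)|\dot x|^2+\Lambda|x||\dot x||\dot u|.\tag{3.2}$$

**Lemma 3.1.** *If $n\ge3$ and the curvature of $M$ is not constant, then some $T_oM$ contains orthonormal vectors $X,Y,\nu$ with $\langle R(Y,X)X,\nu\rangle\ne0$. Moreover, $M$ has a $(1,\Lambda)$-chart for some $\Lambda$.*

*Proof.* Suppose there are no such vectors. Then, for each unit vector $X$, every nonzero vector of $X^\perp$ is an eigenvector of $R(\cdot,X)X$. All planes containing $X$ therefore have the same curvature. Any two planes in $T_oM$ meet a third one in lines, so the curvature depends only on the point. By Schur's theorem it is constant, a contradiction.

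The functional $Z\mapsto\langle R(X,Y)Z,\nu\rangle$ is nonzero on the span of $X,Y$. After rotating this basis, we have $\langle R(X,Y)Y,\nu\rangle=0$ and $\kappa:=\langle R(X,Y)X,\nu\rangle\ne0$. Write the vectors of $T_oM$ as $yX+sY+(\kappa h/18)\nu+w$, with $w\perp X,Y,\nu$. In the equation for $\ddot h$ given by (2.2), the part of the curvature term involving neither $u$ nor $\dot u$ is

$$-\frac{12}{\kappa}(y\dot s-s\dot y)\,\langle R(X,Y)(\dot yX+\dot sY),\nu\rangle=12\dot y(s\dot y-y\dot s)=\beta(\xi,\dot\xi).$$

The rest of that term is $O(|u||\dot x|^2+|x||\dot x||\dot u|)$. Hence (3.1) and (3.2) hold for large $\Lambda$. □

**Lemma 3.2.** *There is an absolute constant $c_1$ such that $\mathcal P_{k+1}$ has a $(k,c_1k^4)$-chart for every $k\ge1$.*

*Proof.* Normal coordinates at $I$ are given by $Q=e^X$. Substitute this into the geodesic equation $\ddot Q=\dot QQ^{-1}\dot Q$. For $|X|\le1/2$, the differential of the matrix exponential differs from the identity by at most $e^{1/2}-1<1$, so we can solve for $\ddot X$ by a Neumann series. We obtain

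$$\ddot X=\tfrac16\big(X\dot X^2-2\dot XX\dot X+\dot X^2X\big)+O(|X|^2|\dot X|^2).$$

The coefficients of these series do not depend on $k$, and the Frobenius norm is submultiplicative. Thus the implied constant is absolute. For the same reason, $\|\dot\gamma\|$ and $|\dot X|$ are comparable with absolute constants.

Define coordinates, with $l=0$, by

$$X=\begin{pmatrix}A(s)&y\\y^{\mathsf T}&-h/12\end{pmatrix}.$$

Then $|x|/12\le|X|\le(k+2)|x|$. Apart from terms involving $h$ or $\dot h$, the last diagonal entry of $X\dot X^2-2\dot XX\dot X+\dot X^2X$ equals $2\langle A(\dot s)y,\dot y\rangle-2\langle A(s)\dot y,\dot y\rangle$. Multiplication by $-12/6$ gives $\beta(\xi,\dot\xi)$. This yields (3.1) and (3.2) with $\Lambda=c_1k^4$. □

The next two lemmas take place in the linear space $E_k$. Define

$$\tau(\xi)=yy^{\mathsf T}-s,\qquad q(s)=2|s|^2+(\operatorname{tr}s)^2,$$

$$P(\xi)=\tfrac32\big(q(\tau(\xi))-|y|^4\big)+\langle A(s)y,y\rangle.$$

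For $v=(a,b)$, write $T=D\tau(\xi)[v]=ay^{\mathsf T}+ya^{\mathsf T}-b$. Note that $D^2\tau[v,v]=2aa^{\mathsf T}$.

**Lemma 3.3.** *For all $\xi,v\in E_k$, we have $D^2P(\xi)[v,v]+\beta(\xi,v)=3q(T)$.*

*Proof.* The second derivatives in the direction $v$ are

$$\begin{aligned}D^2(q\circ\tau)&=2q(T)+8\langle y,a\rangle^2+4|y|^2|a|^2-4\langle A(s)a,a\rangle,\\D^2|y|^4&=8\langle y,a\rangle^2+4|y|^2|a|^2,\\D^2\langle A(s)y,y\rangle&=2\langle A(s)a,a\rangle+4\langle A(b)y,a\rangle.\end{aligned}$$

Substituting these into the definition of $P$ gives the identity. □

**Lemma 3.4.** *There is an absolute integer $c_0\ge1$ with the following property. For an integer $m\ge\max\{4,k\}$, put*

$$\Theta=c_0m^9,\qquad t=\frac1{k\Theta^2},\qquad U=\{\xi\in E_k:\tau(\xi)<(1+\tfrac12m^{-4})I\}.$$

*For every nonempty $Y\subset\mathbb R^k$ with $\#Y\le m^k/4$, there is a smooth function $\psi:U\to\mathbb R$ such that*

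(a) *$D^2\psi(\xi)[v,v]\ge-2|T|^2$ and $|D\psi(\xi)|\le4(1+|\xi|)$ on $U$;*

(b) *$\psi(y,yy^{\mathsf T}-I)\le\psi(0)-3t/8$ for all $y\in Y$.*

*Proof.* For a symmetric matrix $\tau<(1+\frac12m^{-4})I$, let $\varphi(y,\tau)$ be the probability that a Gaussian vector with mean $y$ and covariance $(1+m^{-4})I-\tau$ lies within distance $1/m$ of $Y$. Differentiating the Fourier transform of the Gaussian density gives the heat equation

$$D_\tau\varphi[H]=-\tfrac12\sum_{i,j}H_{ij}\,\partial_{y_i}\partial_{y_j}\varphi,\quad\text{for all }H\in\mathrm{Sym}_k.\tag{3.3}$$

The function $\varphi(\cdot,\tau)$ is the convolution of a $[0,1]$-valued function with the Gaussian density of covariance $\frac12m^{-4}I$. Its derivative along any $j\le4$ unit vectors is therefore bounded by $Cm^{2j}$. Here $C$ is absolute, since the $L^1$ norm of the corresponding derivative of the density is computed in the span of those vectors.

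Put $\Phi(\xi)=\varphi(y,\tau(\xi))$. Then

$$D^2\Phi[v,v]=D_y^2\varphi[a,a]+D_\tau\varphi[2aa^{\mathsf T}]+2D_yD_\tau\varphi[a,T]+D_\tau^2\varphi[T,T].$$

The first two terms cancel by (3.3). To estimate the others, apply (3.3) in an eigenbasis of $T$. The absolute values of the eigenvalues sum to at most $\sqrt k|T|$, and $k\le m$. For a suitable $c_0$, we get

$$|D\Phi[v]|\le\Theta(|a|+|T|),\qquad|D^2\Phi[v,v]|\le\Theta(|a||T|+|T|^2).$$

Define $\psi=-t\Phi+\frac t{8k}\operatorname{tr}\tau$. Since $t/k=t^2\Theta^2$ and $t\Theta\le1$,

$$D^2\psi[v,v]\ge\tfrac14t^2\Theta^2|a|^2-t\Theta|a||T|-|T|^2\ge-2|T|^2.$$

Also $|D\psi[v]|\le|a|+2|T|\le4(1+|\xi|)|v|$. This proves (a).

For $y\in Y$, Markov's inequality gives $\varphi(y,I)\ge1-k/m^2\ge3/4$. Hence $\psi(y,yy^{\mathsf T}-I)\le-5t/8$. On the other hand, bounding the Gaussian density and the volumes of the balls gives

$$\varphi(0,0)\le(2\pi)^{-k/2}(2/m)^k\,\#Y\le1/4.$$

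Thus $\psi(0)\ge-t/4$, and (b) follows. □

We now transfer these two lemmas to the manifold.

**Proposition 3.1.** *There is an absolute constant $C_0>0$ with the following property. Suppose $M$ has a $(k,\Lambda)$-chart, and let $m\ge\max\{4,k,\Lambda\}$ be an integer. Then there are a finite set $S\subset M$ with $\operatorname{diam}S\le1$ and a point $z\in\operatorname{co}(S)$ such that*

$$d(z,\operatorname{co}(F))>m^{-C_0},\quad\text{for all nonempty }F\subset S\text{ with }\#F\le m^k/4.$$

*Proof.* Let $\rho=m^{-C_1}$, where $C_1$ will be a sufficiently large absolute constant. We write $O_*(\rho^j)$ for a quantity of norm at most $m^C\rho^j$, where $C$ is absolute and independent of $C_1$. Take $t$ from Lemma 3.4, and put

$$L=24k/t,\qquad\ell=L^{-1/2},\qquad J=kL.$$

Then $L$ and $J$ are integers, and $1/t$, $L$ and $J$ are $O_*(1)$.

**Step 1. Construction of $S$ and $z$.** Let $e_1,\dots,e_J$ be a list in which each standard basis vector of $\mathbb R^k$ occurs $L$ times. For a word $\omega\in\{-1,1\}^j$, $0\le j\le J$, set

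$$y_\omega=\ell\sum_{i\le j}\omega_ie_i,\qquad\xi_\omega=\Big(y_\omega,\ y_\omega y_\omega^{\mathsf T}-\ell^2\sum_{i\le j}e_ie_i^{\mathsf T}\Big).$$

We have $\xi_\emptyset=0$ and $\xi_\omega=O_*(1)$, and $\tau(\xi_\omega)=I$ when $j=J$. If $j<J$ and $e=e_{j+1}$, the two extensions of $\omega$ satisfy

$$\xi_{\omega\pm}=\xi_\omega\pm v_\omega,\qquad v_\omega=\ell\,(e,\ ey_\omega^{\mathsf T}+y_\omega e^{\mathsf T}).$$

Along the segment $\xi_\omega+\theta v_\omega$ we have $T=2\theta\ell^2ee^{\mathsf T}$, so

$$3q(T)=36\theta^2\ell^4.\tag{3.4}$$

For a word of length $J$, let $p_\omega$ be the point with coordinates

$$(\xi,h,w)=\big(\rho\xi_\omega,\,-\rho^3P(\xi_\omega),\,0\big),$$

and let $S$ be the set of these points. For shorter words, define $p_\omega$ recursively as the geodesic midpoint of $p_{\omega-}$ and $p_{\omega+}$. Then $z:=p_\emptyset$ belongs to $\operatorname{co}(S)$.

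Since balls are convex, $d(o,\cdot)=O_*(\rho)$ on $\operatorname{co}(S)$. For large $C_1$, we therefore have $\operatorname{co}(S)\subset B(o,1/m)$. In particular, $\operatorname{diam}S\le1$, and (3.1) and (3.2) apply in $\operatorname{co}(S)$.

**Step 2. Estimates on $\operatorname{co}(S)$.** Suppose $\mu\ge0$ and a function $g$ satisfies $(g\circ\gamma)''\ge-\mu\|\dot\gamma\|^2$ along every geodesic in $\operatorname{co}(S)$. Then $g+\frac\mu2d^2(o,\cdot)$ is convex there, and hence

$$\sup_{\operatorname{co}(F)}g\le\max_Fg+\mu\,O_*(\rho^2),\quad\text{for all nonempty }F\subset S.\tag{3.5}$$

Put $\zeta=\xi/\rho$. By (3.1), along geodesics in $\operatorname{co}(S)$ we have

$$\zeta=O_*(1),\qquad\ddot x=O_*(\rho)\|\dot\gamma\|^2,\qquad\ddot\zeta=O_*(1)\|\dot\gamma\|^2.\tag{3.6}$$

Applying (3.5) with $F=S$ to the component of $u$ along any unit vector gives

$$u=O_*(\rho^3)\quad\text{on }\operatorname{co}(S).\tag{3.7}$$

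For a unit vector $e\in\mathbb R^k$, the function $\langle\tau(\cdot)e,e\rangle$ is convex on $E_k$. Thus (3.5) applies to $g=\langle\tau(\zeta)e,e\rangle$ with $\mu=O_*(1)$. Since $g=1$ on $S$, we get $\tau(\zeta)\le(1+O_*(\rho^2))I$ on $\operatorname{co}(S)$. For large $C_1$, it follows that $\zeta(\operatorname{co}(S))\subset U$.

**Step 3. Position of $z$.** Let $\gamma_\omega:[-1,1]\to\operatorname{co}(S)$ be the geodesic from $p_{\omega-}$ to $p_{\omega+}$. Its speed is $O_*(\rho)$, so $\ddot x=O_*(\rho^3)$ along it. We use the identity

$$\tfrac12\big(g(1)+g(-1)\big)-g(0)=\tfrac12\int_{-1}^1(1-|\theta|)g''(\theta)\,d\theta.\tag{3.8}$$

It shows that $\zeta(p_\omega)$ is the average of $\zeta(p_{\omega\pm})$ up to $O_*(\rho^2)$. Averaging does not increase earlier errors, and there are $J=O_*(1)$ levels. Hence $\zeta(p_\omega)=\xi_\omega+O_*(\rho^2)$ for every $\omega$. Using (3.7) and the bound on $\ddot x$ again, we find that along $\gamma_\omega$

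$$\zeta=\xi_\omega+\theta v_\omega+O_*(\rho^2),\qquad\dot\zeta=v_\omega+O_*(\rho^2),\qquad\dot u=O_*(\rho^3).$$

Since $\beta$ is a homogeneous cubic, (3.2) gives

$$\rho^{-3}\ddot h=\beta(\xi_\omega+\theta v_\omega,v_\omega)+O_*(\rho).$$

By Lemma 3.3 and (3.4), the function $\theta\mapsto\rho^{-3}h(\gamma_\omega(\theta))+P(\xi_\omega+\theta v_\omega)$ has second derivative $36\theta^2\ell^4+O_*(\rho)$. By (3.8), the numbers $\eta_\omega=\rho^{-3}h(p_\omega)+P(\xi_\omega)$ therefore satisfy

$$\eta_\omega=\tfrac12(\eta_{\omega-}+\eta_{\omega+})-3\ell^4+O_*(\rho).$$

They vanish for words of length $J$. As $P(0)=0$ and $3J\ell^4=3k/L=t/8$, we conclude that

$$\zeta(z)=O_*(\rho^2),\qquad\rho^{-3}h(z)=-t/8+O_*(\rho).\tag{3.9}$$

**Step 4. Separation.** Let $F\subset S$ be nonempty with $\#F\le m^k/4$. Apply Lemma 3.4 to the set of $\mathbb R^k$-components of $\zeta(F)$, and define on $\operatorname{co}(S)$

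$$\Psi=\rho^{-3}(h+|u|^2)+(P+\psi)(\zeta).$$

Along a geodesic in $\operatorname{co}(S)$, we have

$$(|u|^2)''\ge2|\dot u|^2-2|u||\ddot x|,\qquad\Lambda|x||\dot x||\dot u|\le2|\dot u|^2+\Lambda^2|x|^2|\dot x|^2.$$

Together with (3.2), (3.6) and (3.7), these give

$$(h+|u|^2)''\ge\rho^3\beta(\zeta,\dot\zeta)-O_*(\rho^2)\|\dot\gamma\|^2.$$

By (3.6) and the gradient bound in Lemma 3.4 (a),

$$\big((P+\psi)(\zeta)\big)''=D^2(P+\psi)(\zeta)[\dot\zeta,\dot\zeta]+O_*(1)\|\dot\gamma\|^2.$$

Since $3q(T)\ge2|T|^2$, Lemmas 3.3 and 3.4 (a) now yield

$$\Psi''\ge-O_*(\rho^{-1})\|\dot\gamma\|^2.$$

On $S$ we have $\Psi=\psi(\zeta)+O_*(\rho^3)$. Hence (3.5) and Lemma 3.4 (b) give

$$\Psi(p)\le\psi(0)-3t/8+O_*(\rho),\quad\text{for all }p\in\operatorname{co}(F).$$

By (3.9), however, $\Psi(z)=\psi(0)-t/8+O_*(\rho)$. Fix $C_1$ so large that the earlier requirements hold and the last two errors total at most $t/8$. Then $\Psi(z)-\Psi(p)\ge t/8$ for all $p\in\operatorname{co}(F)$. The gradient of $\Psi$ is $O_*(\rho^{-3})$ on the convex set $\operatorname{co}(S)$. It follows that $d(z,\operatorname{co}(F))>m^{-C_0}$ for an absolute $C_0$. □

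**Theorem 3.1.** *There is an absolute constant $\alpha>0$ such that the following statements hold.*

(a) *If $n\ge3$ and the curvature of $M$ is not constant, then $N_M(\varepsilon)\ge\varepsilon^{-\alpha}$ for all $\varepsilon>0$ below a threshold depending on $M$. In particular, $c(M)=\infty$.*

(b) *If $k\ge1$ and $0<\varepsilon\le(2k)^{-1/\alpha}$, then $N_{\mathcal P_{k+1}}(\varepsilon)\ge\varepsilon^{-\alpha k}$. In particular, $\sup_kN_{\mathcal P_k}(\varepsilon)\ge\exp(\varepsilon^{-\alpha})$ for all sufficiently small $\varepsilon$.*

*Proof.* Suppose there is a $(k,\Lambda)$-chart and $\varepsilon^{-1/C_0}\ge\max\{64,2k,2\Lambda\}$. Proposition 3.1 with $m=\lfloor\varepsilon^{-1/C_0}\rfloor$ gives

$$N_M(\varepsilon)>m^k/4\ge(m/4)^k\ge\varepsilon^{-k/(2C_0)}.$$

For a small enough $\alpha\le1/(2C_0)$, Lemma 3.1 now gives (a), and Lemma 3.2 gives the first assertion of (b). For the second, take $k=\lfloor\varepsilon^{-\alpha}/2\rfloor$. □

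The next theorem shows that the growth in (b) is of the correct type.

**Theorem 3.2.** *If the curvature of $M$ is at least $-1$, then*

$$N_M(\varepsilon)\le\exp\big(C\varepsilon^{-2}\log^2(1/\varepsilon)\big),\quad\text{for all }0<\varepsilon\le1/2,$$

*where $C$ is an absolute constant.*

*Proof.* Let $\operatorname{diam}S\le1$, $r=\varepsilon/20$ and $z\in\operatorname{co}(S)$. Let $B$ be the closed ball of radius $r$ about $z$, and put

$$\Gamma=(S\cap B)\cup(\operatorname{co}(S)\cap\partial B).$$

This set is nonempty because $\operatorname{co}(S)$ is connected.

Every convex function $g$ on $B$ satisfies $g(z)\le\sup_\Gamma g$. To see this, remove from $\operatorname{co}(S)$ the points of $B$ at which $g>\sup_\Gamma g$. The remaining set contains $S$. A segment joining two remaining points meets $B$, if at all, in a subsegment whose endpoints are original endpoints or points of $\Gamma$. Thus the remaining set is convex, and so it equals $\operatorname{co}(S)$.

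For a unit vector $e\in T_zM$, consider the almost linear function of Jost and Karcher [10],

$$\chi=\frac{d^2(\cdot,\exp_z(-re))-d^2(\cdot,\exp_z(re))}{4r}.$$

It satisfies $\chi(z)=0$ and $\operatorname{grad}\chi(z)=e$. Hessian comparison gives $\|\operatorname{Hess}\chi\|\le2r/3$ on $B$. Hence $g=\chi+\frac r3d^2(z,\cdot)$ is convex on $B$, and $g\le\langle e,\exp_z^{-1}\cdot\rangle+2r^3/3$ there. Therefore

$$\sup_{p\in\Gamma}\langle e,\exp_z^{-1}p\rangle\ge-2r^3/3,\quad\text{for every unit vector }e.$$

By separation, the linear convex hull of $\exp_z^{-1}\Gamma$ contains a vector of norm at most $r^3$.

Following Maurey [16], sample $m=\lceil r^{-4}\rceil$ points independently with the weights of that convex combination. The sample mean has variance at most $r^2/m\le r^6$. We obtain $z_1,\dots,z_m\in\Gamma$ with

$$\Big\|\frac1m\sum_i\exp_z^{-1}z_i\Big\|\le2r^3.\tag{3.10}$$

Let $D_j(z)$ be the infimum of $d(z,\operatorname{co}(F))$ over $F\subset S$ with $\#F\le m^j$. It vanishes on $S$. By (2.3), (3.10) and Proposition 2.1,

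$$D_{j+1}(z)\le2r^3+\frac1m\sum_{i:\,z_i\notin S}D_j(z_i).$$

Fix $o\in S$ and let $W=2-d^2(o,\cdot)$, so that $1\le W\le2$ on $\operatorname{co}(S)$. Let $\theta$ be the proportion of indices with $z_i\notin S$. For these indices, $d(z,z_i)=r$. By (2.1) and (3.10),

$$\frac1m\sum_{i:\,z_i\notin S}W(z_i)\le W(z)-\theta r^2+4r^3-(1-\theta)\le(1-r^2/4)W(z).$$

Consequently, $\delta_j=\sup_{\operatorname{co}(S)}D_j/W$ satisfies $\delta_0\le1$ and $\delta_{j+1}\le(1-r^2/4)\delta_j+2r^3$. Thus $\delta_j\le\exp(-jr^2/4)+8r$. For $j=\lceil4r^{-2}\log(1/r)\rceil$, we get $D_j\le18r<\varepsilon$. Hence $N_M(\varepsilon)\le m^j$, which is the required bound. □

**Remark 3.1.** Theorem 3.1 answers the question in [4] negatively for every Hadamard manifold of nonconstant curvature and dimension at least three. The results of [14] concern the number of times that segments must be added to obtain the hull. Theorem 3.1 concerns the number of generating points, with arbitrarily many such additions and passage to the closure allowed.

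## 4. PROPER QUASIMONOTONICITY AND EXISTENCE RESULTS

We first identify the manifolds on which the hypotheses of KKM theory behave as in $\mathbb R^n$.

**Theorem 4.1.** *For a Hadamard manifold $M$ of dimension $n\ge3$, the following statements are equivalent.*

(i) *The sectional curvature is constant.*

(ii) *$c(M)=n+1$.*

(iii) *$c(M)<\infty$.*

(iv) *For some $N$, every closed-valued $N$-KKM mapping on a closed ball is a KKM mapping.*

(v) *For some $N$, every continuous $N$-properly quasimonotone bifunction on a closed ball is properly quasimonotone.*

(vi) *Every smooth monotone vector field on a closed ball is properly quasimonotone.*

*Proof.* Under (i), $M$ is Euclidean or hyperbolic. Geodesics in the Klein model are straight, so (ii) is the classical theorem of Carathéodory. The implications (ii) ⇒ (iii) ⇒ (iv) ⇒ (v) follow from the definitions.

(v) ⇒ (i). Suppose (i) fails, and fix $N$. Lemma 3.1 and Proposition 3.1 provide a finite set $S$, a point $z\in\operatorname{co}(S)$ and $\eta>0$ such that $d(z,\operatorname{co}(F))>2\eta$ whenever $F\subset S$ and $1\le\#F\le N$. On a closed ball containing $S$, define

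$$f(x,y)=\max\{0,\eta-d(x,S)\}\,\max\{0,\eta-d(y,z)\}.$$

Since $f(p,z)>0$ for all $p\in S$, this bifunction is not properly quasimonotone. Suppose $y\in\operatorname{co}(\{x_1,\dots,x_N\})$ and $f(x_i,y)>0$ for all $i$. Choose $F\subset S$ with $\#F\le N$ and $d(x_i,F)<\eta$ for all $i$. Convexity of the distance gives $d(y,\operatorname{co}(F))<\eta$, while $d(y,z)<\eta$. This is impossible, so $f$ is $N$-properly quasimonotone.

(i) ⇒ (vi). If $V$ is monotone and $f_V(y_i,z)>0$ for all $i$, then every $y_i$ lies in $\{y:f_V(z,y)<0\}$. In constant curvature this set is convex, and it does not contain $z$. Hence $z\notin\operatorname{co}(\{y_i\})$.

(vi) ⇒ (i). Suppose (i) fails. Take $o,X,Y,\nu$ from Lemma 3.1, with the sign of $\nu$ chosen so that $\kappa=\langle R(Y,X)X,\nu\rangle>0$. We work in normal coordinates at $o$. For small $r>0$, let $p=rY+\frac\kappa6r^3\nu$, and let $\gamma$ be the geodesic with $\gamma(0)=p$ and coordinate velocity $rX$. Put $y_1=-p$, $y_2=\gamma(1)$ and $y_3=\gamma(-1)$. These points lie in $B(o,2r)$, and their convex hull contains $o$. By (2.2), $\langle\ddot x,\nu\rangle=-\frac23\kappa r^3+O(r^4)$ along $\gamma|_{[-1,1]}$. Hence

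$$\langle\exp_o^{-1}y_i,\nu\rangle=-\tfrac\kappa6r^3+O(r^4),\quad i=1,2,3.\tag{4.1}$$

Let $V_0(\exp_ox)$ be the radial parallel transport of $\nu+\frac12R(x,\nu)x$. Then $f_{V_0}(y,o)=-\langle\nu,\exp_o^{-1}y\rangle$ and $\nabla V_0(o)=0$. The bilinear maps $\nabla^2_{a,b}V_0(o)$ and $R(a,\nu)b$ agree when $a=b$. Their antisymmetric parts agree by the Ricci and Bianchi identities, so the maps are equal. It follows that the quadratic form $\langle\nabla_vV_0,v\rangle$ vanishes at $o$ together with its first covariant derivative. Thus it is at least $-Cr^2\|v\|^2$ on the closed ball of radius $2r$, with $C>0$ independent of small $r$.

The field $V(y)=V_0(y)-Cr^2\exp_y^{-1}o$ is therefore monotone on this ball. By (4.1), $f_V(y_i,o)=\frac\kappa6r^3+O(r^4)>0$ for all $i$ when $r$ is small. Hence $V$ is not properly quasimonotone. □

**Remark 4.1.** The last field does not satisfy the hypothesis of [1, Theorem 3.5]. By the argument for (i) ⇒ (vi), it also violates the convexity of $\{y:f_V(x,y)<0\}$ required in [1, Theorem 3.4]. The applications to variational and hemivariational inequalities indicated in [1, Remarks 3.3 and 3.5] therefore need a different argument in nonconstant curvature.

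We obtain such an argument by replacing convex hulls with barycenters. This device is known from [13, 3], and the reduction to $n+1$ points in a tangent space appears in [5].

**Lemma 4.1.** *Let $K\subset M$ be nonempty, closed and convex. Let $G:K\rightrightarrows K$ have closed values, one of which is compact. Suppose that every barycenter of any $y_1,\dots,y_j\in K$, $j\le n+1$, lies in $\bigcup_iG(y_i)$. Then $\bigcap_{y\in K}G(y)\ne\emptyset$.*

*Proof.* Given finitely many points $y_i\in K$, let $b(\lambda)$ be their barycenter with weights $\lambda$. By Carathéodory's theorem in $T_{b(\lambda)}M$, it is also a barycenter of at most $n+1$ of the points with $\lambda_i>0$. The closed sets $b^{-1}(G(y_i))$ therefore satisfy the hypothesis of the classical KKM lemma [11] on the simplex of weights. Thus the values of $G$ have the finite intersection property, and compactness finishes the proof. □

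**Theorem 4.2.** *Let $K$ be a nonempty closed convex subset of $M$. Let $f$ be $(n+1)$-properly quasimonotone and lower semicontinuous in its second argument. If $\{x\in K:f(\tilde y,x)\le0\}$ is bounded for some $\tilde y\in K$, then DEP has a solution.*

*Proof.* The sets $G(y)=\{x\in K:f(y,x)\le0\}$ are closed, and $G(\tilde y)$ is compact. For $j\le n+1$, the union $\bigcup_{i\le j}G(y_i)$ contains the closure of $\operatorname{co}(\{y_1,\dots,y_j\})$. Apply Proposition 2.1 and Lemma 4.1. □

**Theorem 4.3.** *Let $K$ be a nonempty closed convex subset of $M$, and let $V$ be a vector field on $K$. Assume one of the following conditions.*

(a) *$V$ is quasimonotone and geodesic upper sign continuous, and $f=f_V$.*

(b) *$V$ is monotone and hemicontinuous, and $f(x,y)=f_V(x,y)+J^\circ(x;\exp_x^{-1}y)$, where $J^\circ$ is the Clarke derivative of a locally Lipschitz function $J:M\to\mathbb R$.*

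*Assume also that there are a compact set $D\subset M$ and $\tilde y\in K\cap D$ with $f(x,\tilde y)<0$ for all $x\in K\setminus D$. Then EP has a solution.*

*Proof.* Let $B$ be a closed ball whose interior contains $D$. A solution $\bar x$ on $K\cap B$ satisfies $f(\bar x,\tilde y)\ge0$, so it lies in $D$. Since $f(\bar x,y)$ is positively homogeneous in $\exp_{\bar x}^{-1}y$, it is then a solution on $K$. We may thus assume that $K$ is compact.

(a) Put $G(y)=\{x\in K:f(y,x)\le0\}$. If $G$ satisfies the hypothesis of Lemma 4.1, then DEP has a solution, which solves EP by upper sign continuity.

Otherwise, there are points $y_1,\dots,y_j\in K$ with a barycenter $z$, all weights $\lambda_i$ being positive, such that $f(y_i,z)>0$ for every $i$. Among all finite configurations of this kind, choose one for which $H=\operatorname{span}\{\exp_z^{-1}y_i\}$ has the largest dimension. Quasimonotonicity gives $f(z,y_i)\le0$, while $\sum\lambda_if(z,y_i)=0$. Hence $V(z)\perp H$.

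We claim that $f(x,z)\le0$ whenever $x\in K$ and $\exp_z^{-1}x\notin H$. If not, let $z'$ be the barycenter of $y_1,\dots,y_j,x$ with weights $(1-\theta)\lambda_1,\dots,(1-\theta)\lambda_j,\theta$. As $\theta\downarrow0$, we have $z'\to z$. For small $\theta>0$, the numbers $f(y_i,z')$ and $f(x,z')$ are therefore positive. Since linear independence is an open condition, the vectors $\exp_{z'}^{-1}y_i$ and $\exp_{z'}^{-1}x$ span a space of dimension greater than $\dim H$. This contradiction proves the claim.

Now let $y\in K$. If $\exp_z^{-1}y\in H$, then $f(z,y)=0$. Otherwise, the claim applies to every interior point of the segment from $z$ to $y$, and upper sign continuity gives $f(z,y)\ge0$. Thus $z$ solves EP.

(b) The function $J^\circ$ is upper semicontinuous on $TM$ and sublinear on each tangent space [9]. Hence the sets

$$G(y)=\{x\in K:f_V(y,x)\le J^\circ(x;\exp_x^{-1}y)\}$$

are closed. If $z$ is a barycenter of points $y_i\in K$ with weights $\lambda_i$, then

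$$\sum\lambda_if_V(y_i,z)\le-\sum\lambda_if_V(z,y_i)=0\le\sum\lambda_iJ^\circ(z;\exp_z^{-1}y_i).$$

Thus $z\in\bigcup_iG(y_i)$, and Lemma 4.1 provides $\bar x\in\bigcap_yG(y)$. Let $\gamma:[0,1]\to K$ be the geodesic from $\bar x$ to a point $y\in K$. The relation $\bar x\in G(\gamma(t))$, divided by $t>0$, reads

$$\langle V(\gamma(t)),\dot\gamma(t)\rangle+J^\circ(\bar x;\exp_{\bar x}^{-1}y)\ge0.$$

Letting $t\downarrow0$ gives $f(\bar x,y)\ge0$. □

**Remark 4.2.** (a) Theorem 4.2 contains [1, Theorem 3.5]. By Theorem 4.1, its quasimonotonicity hypothesis is strictly weaker whenever $n\ge3$ and the curvature is not constant.

(b) Theorem 4.3 (a) removes the continuity required in [15] for quasimonotone fields. The division into two cases follows Aussel and Hadjisavvas [2], who worked in linear spaces. Their second case uses the linearity of $y\mapsto y-x$, which is replaced here by the choice of a subspace of maximal dimension.

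(c) Theorem 4.3 (b) gives the existence result indicated in [1, Remark 3.5] for the hemivariational inequality of [19], with no convexity assumption on the sublevel sets of $f(x,\cdot)$.
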